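\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Jl}{\mathcal{J}_{\mathrm{lmi}}}
\DeclareMathOperator{\tr}{tr}
\title{Star-Convexity Without the Minimizer:\\
Global Policy Optimization for Gain-Scheduled LQR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Shakeri, Baranyi, and Mesbahi proved that gradient descent on a
gain-scheduled LQR cost converges linearly on a sublevel component of the
minimizer, provided a mismatch ratio defined through that minimizer stays
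below one. We give guarantees that need neither the ratio nor the
minimizer, and that hold from every initial schedule, stabilizing or not.
The method averages natural gradients computed from clipped value
matrices. For every plant family on which a dilated guaranteed-cost LMI
is feasible, it reaches the optimal LMI bound at a linear rate. Under a
condition on the pointwise Riccati solutions, the method followed by
gradient descent converges linearly to the unique global minimizer. Every
continuous stabilizable family meets this condition once the schedule is
fine enough, and the rate is then independent of the numbers of vertices
and grid points.
\end{abstract}

\section{Introduction}
For one linear plant, the LQR cost is gradient dominated, and policy
gradient methods find the optimal gain from any stabilizing
start~\cite{fazel,bu}. A gain schedule must serve a whole family of
plants with a few vertex gains, blended by fixed weighting
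functions~\cite{rugh,tanaka}. The cost averaged over the family can then
have suboptimal local minima, and its feasible set can be disconnected.
Even finding a stabilizing start becomes part of the problem.

Convex synthesis avoids these difficulties by minimizing an upper bound
on the cost, subject to linear matrix inequalities (LMIs) with a common
Lyapunov matrix~\cite{geromel} or with plant-dependent Lyapunov matrices
and a common slack~\cite{oliveira99,oliveira02}. Gradient schemes for
such conditions update the Lyapunov matrix itself~\cite{polyak,liberzon}.
For policy optimization with one shared controller, the available global
results require the plants to be close to one
another~\cite{fujinami25,nguyen,fujinami26,lee}, or assume gradient
dominance~\cite{pasdar}. For schedules, a receding-horizon method has
convex stages but works with a finite-horizon cost~\cite{rhpg}. The
closest work is that of Shakeri, Baranyi, and Mesbahi~\cite{sbm}. They
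show that the scheduled cost satisfies a star-convexity inequality when
its gradient is formed with the covariances of the minimizer. Those
covariances are unknown, so their convergence theorem assumes that the
true gradient is close enough to this ideal one on a sublevel component.
The start must lie in that component, and global optimality of the limit
is a hypothesis. They ask for guarantees that can be certified without
the minimizer.

Our approach is to drop the covariances from the update. If the unknown
covariance is common to the plants, it can be moved into the norm in
which the iterates are analyzed, and the algorithm never needs it. The
same is true, up to a controlled error, if it varies moderately over the
family or slowly from vertex to vertex. This leads to the following
results.
\begin{itemize}
\item We extend the star identity of~\cite{sbm} to non-stabilizing gains
and to dilated Lyapunov certificates. It yields a star-convexity
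inequality, on the whole parameter space, for a computable and globally
Lipschitz field (\S\ref{sec:identity}).
\item From any start, a constant-step iteration along this field reaches
the optimal dilated LMI bound at a linear rate. No bound on the
heterogeneity or on the mismatch ratio is imposed
(Theorem~\ref{thm:lmi}). When the optimal covariances are close to one
another, the initial set in the theorem of~\cite{sbm} is thereby enlarged
to the whole space (Corollary~\ref{cor:disp}).
\item Under an explicit condition on the pointwise Riccati solutions, we
obtain linear convergence from any start to the exact minimizer. Its
global optimality and uniqueness are conclusions
(Theorem~\ref{thm:exact}).
\item The condition holds for every continuous stabilizable family with a
sufficiently fine multilinear schedule. It also holds for a family with
a spurious local minimum, where gradient descent alone can have no such
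guarantee (\S\ref{sec:examples}).
\end{itemize}
Several tools are borrowed. Measuring the distance to a comparator under
the comparator's state distribution is standard for natural policy
gradient~\cite{agarwal}. A common right factor is used to absorb
covariance mismatch in~\cite{lee}, under small heterogeneity. Discounting
is used to evaluate unstable gains in~\cite{perdomo,fujinami25}; here the
discount is a function of the current gain and is not annealed. We also
use the extragradient step~\cite{korpelevich}, and exponential
localization as in max-norm estimates for finite elements~\cite{douglas}.

\textit{Notation:} For matrices, $\|\cdot\|$ is the Frobenius norm,
$\|\cdot\|_2$ the spectral norm, $\varrho(\cdot)$ the spectral radius,
and $\langle X,Y\rangle=\tr(X^\top Y)$. The plant index is omitted when
one plant is fixed.

\section{Preliminaries and Problem Formulation}\label{sec:formulation}
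The setting is that of~\cite{sbm}. There are $S$ plants
$x_{t+1}=A_sx_t+B_su_t$, taken at grid points $\rho_s$, with weights
$\nu_s\ge\nu_{\min}>0$ summing to one and initial covariance $\Sigma_0$.
The scheduling weights $w_{is}=w_i(\rho_s)\ge0$ satisfy
$\sum_{i=1}^Nw_{is}=1$. A schedule $\bK=(K_1,\dots,K_N)$ applies
$u_t=-\bK(s)x_t$ to plant $s$, where $\bK(s)=\sum_iw_{is}K_i$. A
polytopic form of the plant matrices is not needed.

For one plant and one gain $K$, write
\[
A_K=A-BK,\qquad C(K)=Q+K^\top RK,\qquad
\mathcal{B}_K(P)=C(K)+A_K^\top PA_K .
\]
If $K$ is stabilizing, let $P=\mathcal{B}_K(P)$ and
$\Sigma=A_K\Sigma A_K^\top+\Sigma_0$. Then~\cite{fazel}
\[
J(K)=\tr(P\Sigma_0)=\tr(C(K)\Sigma),\qquad
\nabla J(K)=2E\Sigma,\qquad E=RK-B^\top PA_K .
\]
Otherwise set $J(K)=\infty$. We put $H=R+B^\top PB$. The objective is
\[
\cJ(\bK)=\sum_s\nu_sJ_s(\bK(s)),
\]
and a schedule is feasible if $\cJ(\bK)<\infty$. We denote a global
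minimizer, its cost, and its covariances by $\bK^\star$, $\cJ^\star$, and
$\Sigma_s^\star$.

\textit{Assumptions:} Every plant is stabilizable. The matrices
$Q,R,\Sigma_0$ are positive definite, and after rescaling
$Q,R,\Sigma_0\succeq I$. The Gram matrix
$[\sum_s\nu_sw_{is}w_{js}]_{i,j}$ is positive definite.

Let $\pi_i=\sum_s\nu_sw_{is}>0$. For tuples and a matrix $G\succ0$, define
\[
\langle\bD,\bD'\rangle_G=\sum_i\pi_i\langle D_i,D_i'G\rangle,\qquad
|\bD|_G^2=\langle\bD,\bD\rangle_G,\qquad |\bD|=|\bD|_I,\qquad
|\bD|_\infty=\max_i\|D_i\|.
\]
Fix $\beta\in(0,1]$ such that, for all $\bD$,
\begin{equation}\label{eq:frame}
\beta|\bD|^2\le\sum_s\nu_s\|\bD(s)\|^2\le|\bD|^2 .
\end{equation}
The upper bound is Jensen's inequality. The smallest eigenvalue of the
Gram matrix is always an admissible $\beta$.

Hats denote the pointwise Riccati optimum: $\hat K_s,\hat P_s,\hat H_s,
\hat\Sigma_s,\hat J_s$, and the closed loop $\hat A_s$. For stabilizing
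$K$, completing the square gives
$P-\hat P=\sum_{t\ge0}(A_K^t)^\top(K-\hat K)^\top\hat H(K-\hat K)A_K^t$.
Hence
\begin{equation}\label{eq:growth}
P\succeq\hat P,\qquad J(K)\ge\hat J+\|K-\hat K\|^2 .
\end{equation}

For comparison we recall the main result of~\cite{sbm}. With
$\Delta_s=\bK(s)-\bK^\star(s)$, the mismatch ratio is
\[
\tau(\bK)=\frac{2\sum_s\nu_s\langle E_s(\Sigma_s^\star-\Sigma_s),\Delta_s\rangle}
{\sum_s\nu_s\tr(\Sigma_s^\star\Delta_s^\top H_s\Delta_s)} .
\]
Let $\mathcal{G}_c$ be the component of $\{\cJ\le c\}$ containing
$\bK^\star$. If $\tau\le\tau_0<1$ on
$\mathcal{G}_c\setminus\{\bK^\star\}$, then gradient descent with a small
constant step converges linearly to $\bK^\star$ from every point of
$\mathcal{G}_c$~\cite[Thm.~2]{sbm}.

\section{The Extended Star Identity}\label{sec:identity}
Fix a cost budget $\ell\ge\tr\Sigma_0$ and set
\begin{equation}\label{eq:constants}
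a=\max\big\{1,\max_s\|[A_s\ B_s]\|_2\big\},\qquad
h=\|R\|_2+a^2\ell,\qquad L=7h^{5/2}.
\end{equation}
For any gain $K$ and $0<\gamma<\varrho(A_K)^{-2}$, the matrix
$P_\gamma=\sum_{t\ge0}\gamma^{t+1}(A_K^t)^\top C(K)A_K^t$ solves
$P=\gamma\mathcal{B}_K(P)$. On this interval $\tr(P_\gamma\Sigma_0)$ has
positive derivative and increases from $0$ to $\infty$. It therefore
equals $\ell$ at a unique point $\gamma_\ell(K)$, which can be found by
bisection.

\begin{definition}[clipped residual]
The clipped value matrix is $P^\ell(K)=P_\gamma$ with
$\gamma=\min\{1,\gamma_\ell(K)\}$. The clipped residual is
$E^\ell(K)=RK-B^\top P^\ell(K)A_K$.
\end{definition}

For every $K$, stabilizing or not,
\begin{equation}\label{eq:sub}
0\preceq P^\ell\preceq\mathcal{B}_K(P^\ell),\qquad
\tr(P^\ell\Sigma_0)=\min\{J(K),\ell\}.
\end{equation}
If $J(K)\le\ell$, then $P^\ell=P$ and
$E^\ell=\frac12\nabla J\,\Sigma^{-1}$ is the natural gradient direction
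of~\cite{fazel}. We average these directions at each vertex, and define
the corresponding clipped cost:
\[
\cN_i(\bK)=\frac1{\pi_i}\sum_s\nu_sw_{is}E_s^\ell(\bK(s)),\qquad
\cJ^\ell(\bK)=\sum_s\nu_s\min\{J_s(\bK(s)),\ell\}.
\]

\begin{lemma}[global Lipschitz bound]\label{lem:lip}
For all gains $K,K'$, $\|E_s^\ell(K)-E_s^\ell(K')\|\le L\|K-K'\|$.
Consequently $|\cN(\bK)-\cN(\bK')|\le L|\bK-\bK'|$.
\end{lemma}
The proof is in Appendix~\ref{app:lip}. The next lemma is purely
algebraic.

\begin{lemma}[extended star identity]\label{lem:star}
Let $K,K^\circ$ be any gains, $P\succeq0$, and $E=RK-B^\top PA_K$. For
symmetric $X,G$ with $0\prec X\prec2G$, put $Z=2G-X$ and
$\tilde X=GZ^{-1}G$. Let $\Phi_K$ be the vertical stack of $Q^{1/2}$,
$R^{1/2}K$, and $P^{1/2}A_K$. Then
\begin{equation}\label{eq:star}
2\langle E,(K-K^\circ)G\rangle
=\tr\big(X\mathcal{B}_K(P)\big)-\tr\big(\tilde X\mathcal{B}_{K^\circ}(P)\big)
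+\big\|\Phi_KZ^{1/2}-\Phi_{K^\circ}GZ^{-1/2}\big\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
We have $\Phi_K^\top\Phi_K=\mathcal{B}_K(P)$ and
$\Phi_K^\top(\Phi_K-\Phi_{K^\circ})=E^\top(K-K^\circ)$. So the left side
equals $2\tr(G\mathcal{B}_K(P))-2\tr(\Phi_K^\top\Phi_{K^\circ}G)$. The
squared norm equals
$\tr(Z\mathcal{B}_K(P))-2\tr(\Phi_K^\top\Phi_{K^\circ}G)
+\tr(\tilde X\mathcal{B}_{K^\circ}(P))$. Now use $X+Z=2G$.
\end{proof}

When both gains are stabilizing, $P$ is the value matrix of $K$, and
$G=X$ is the covariance of $K^\circ$, this is the cost-difference formula
of~\cite{fazel} that underlies \cite[Lemma~1]{sbm}. The extra freedom
lets $G$ be common to all plants while $X$ varies.

\begin{definition}[certificate]
A certificate for a schedule $\bK^\circ$ is a tuple of symmetric matrices
$(G,X_1,\dots,X_S)$ such that, for all $s$,
\begin{equation}\label{eq:cert}
0\prec X_s\prec2G,\qquad
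X_s\succeq A_s^\circ\tilde X_sA_s^{\circ\top}+\Sigma_0,
\end{equation}
where $A_s^\circ=A_s-B_s\bK^\circ(s)$ and
$\tilde X_s=G(2G-X_s)^{-1}G$. Its value is $U=\sum_s\nu_su_s$, with
$u_s=\tr(C(\bK^\circ(s))\tilde X_s)$. The infimum of $U$ over all
schedules and certificates is denoted by $\Jl$.
\end{definition}

Since $\tilde X_s-X_s=(G-X_s)(2G-X_s)^{-1}(G-X_s)\succeq0$, a certified
schedule is feasible and $\cJ(\bK^\circ)\le U$. In the variables
$G$, $X_s$, and $K_i^\circ G$, condition \eqref{eq:cert} is the dilated
LMI of~\cite{oliveira99,oliveira02} with a symmetric slack. The choice
$X_s=G$ gives the covariance form of the common-Lyapunov guaranteed-cost
condition. In particular, $\Jl<\infty$ whenever some schedule makes the
family quadratically stable.

\begin{corollary}\label{cor:star}
Let $\bK^\circ$ have a certificate of value $U$ with $u_s\le\ell$ for all
$s$, and set $\mu=\beta/(4\ell^2)$. Then $\frac12I\preceq G\preceq2\ell I$
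and $|\bK^\circ|^2\le\ell/\beta$. Moreover, for every tuple $\bK$,
\begin{equation}\label{eq:global}
2\langle\cN(\bK),\bK-\bK^\circ\rangle_G\ge
\cJ^\ell(\bK)-U+2\mu|\bK-\bK^\circ|_G^2 .
\end{equation}
\end{corollary}
\begin{proof}
Fix $s$ and write $K=\bK(s)$, $K^\circ=\bK^\circ(s)$, and
$\Delta=K-K^\circ$. From $\tilde X\succeq X\succeq I$,
$C(K^\circ)\succeq I+K^{\circ\top}K^\circ$, and $u_s\le\ell$, we get
$\tilde X\preceq\ell I$ and $1+\|K^\circ\|^2\le\ell$. With
\eqref{eq:frame}, the latter bounds $|\bK^\circ|$. Also
$G\succeq X/2\succeq I/2$, and $Z\preceq2G$ gives
$G\preceq2\tilde X\preceq2\ell I$. Finally,
$GZ^{-1}G\preceq\ell I\preceq2\ell G$ gives $Z\succeq G/(2\ell)$.

Apply \eqref{eq:star} with $P=P^\ell(K)$. By \eqref{eq:sub} and
\eqref{eq:cert}, the two traces contribute at least
\[
\tr\big(P(X-A^\circ\tilde XA^{\circ\top})\big)-u_s\ge\min\{J(K),\ell\}-u_s .
\]
Put $\Psi=Z^{1/2}-GZ^{-1/2}$. Keeping only its first two blocks and using
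Cauchy--Schwarz, the squared norm in \eqref{eq:star} is at least
\[
\|\Psi\|^2+\|\Delta Z^{1/2}+K^\circ\Psi\|^2
\ge\frac{\|\Delta Z^{1/2}\|^2}{1+\|K^\circ\|^2}
\ge\frac{\|\Delta G^{1/2}\|^2}{2\ell^2}.
\]
Sum with weights $\nu_s$. The left sides add up to
$2\langle\cN(\bK),\bK-\bK^\circ\rangle_G$, because $G$ does not depend on
$s$. Applying \eqref{eq:frame} to the tuple $((K_i-K_i^\circ)G^{1/2})_i$
completes the proof.
\end{proof}

The field in \eqref{eq:global} does not depend on the certificate. One
trajectory can therefore be compared with all certificates at once, each
in its own norm.

\section{Convergence Guarantees}\label{sec:rate}
We first consider the extragradient iteration
\begin{equation}\label{eq:eg}
\tilde\bK^{(t)}=\bK^{(t)}-\eta\,\cN(\bK^{(t)}),\qquad
\bK^{(t+1)}=\bK^{(t)}-\eta\,\cN(\tilde\bK^{(t)}).
\end{equation}

\begin{theorem}\label{thm:lmi}
Suppose $\Jl<\infty$. Choose $\ell>\Jl/\nu_{\min}$ and
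$0<\eta\le1/(4\sqrt\ell\,L)$. Let $\bK^{(0)}$ be arbitrary, and set
$\mu=\beta/(4\ell^2)$ and $C_0=4\ell(|\bK^{(0)}|^2+\ell/\beta)$.
\begin{itemize}
\item[(a)] For every $T\ge1$,
\begin{equation}\label{eq:rate}
\min_{t<T}\cJ^\ell(\tilde\bK^{(t)})\le\Jl+\frac{C_0}{\eta}(1-\eta\mu)^T .
\end{equation}
Once the right side is below $\nu_{\min}\ell$, the minimizing iterate is
feasible and its true cost $\cJ$ satisfies the same bound.
\item[(b)] If $\bK^\circ$ has a certificate of value $U<\nu_{\min}\ell$,
then for all $t$,
\[
|\bK^{(t)}-\bK^\circ|^2\le2C_0(1-\eta\mu)^t+2(U-\cJ^\star)/\mu .
\]
\end{itemize}
\end{theorem}
\begin{proof}
Fix $\bK^\circ$ and a certificate with $U<\nu_{\min}\ell$. Then
$u_s\le\ell$ for all $s$, so Corollary~\ref{cor:star} applies. Put
$\bD^{(t)}=\bK^{(t)}-\bK^\circ$; the corollary gives
$|\bD^{(0)}|_G^2\le C_0$. By Lemma~\ref{lem:lip} and the bounds on $G$,
the field $\cN$ is $2\sqrt\ell L$-Lipschitz in $|\cdot|_G$.

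Consider one step, and write $\tilde\bD=\tilde\bK-\bK^\circ$. Expanding
the square gives
\begin{align*}
|\bD^+|_G^2&=|\bD|_G^2-2\eta\langle\cN(\tilde\bK),\tilde\bD\rangle_G
-|\bK-\tilde\bK|_G^2+\eta^2|\cN(\tilde\bK)-\cN(\bK)|_G^2\\
&\le|\bD|_G^2-\eta\big(\cJ^\ell(\tilde\bK)-U\big)-2\eta\mu|\tilde\bD|_G^2
-\tfrac34|\bK-\tilde\bK|_G^2 .
\end{align*}
Since $2|\tilde\bD|_G^2\ge|\bD|_G^2-2|\bK-\tilde\bK|_G^2$ and
$2\eta\mu\le\frac34$, we obtain
\begin{equation}\label{eq:step}
|\bD^{(t+1)}|_G^2\le(1-\eta\mu)|\bD^{(t)}|_G^2
-\eta\big(\cJ^\ell(\tilde\bK^{(t)})-U\big).
\end{equation}
If $\epsilon=\min_{t<T}\cJ^\ell(\tilde\bK^{(t)})-U$ is positive, iterating
\eqref{eq:step} gives $0\le(1-\eta\mu)^TC_0-\eta\epsilon$. The constants
do not depend on the certificate, so letting $U\downarrow\Jl$ proves
\eqref{eq:rate}. A schedule with $\cJ^\ell<\nu_{\min}\ell$ has
$J_s<\ell$ for all $s$, and hence $\cJ^\ell=\cJ$ there. This proves (a).
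Because $\cJ^\star\le\Jl<\nu_{\min}\ell$, it also shows that
$\cJ^\ell\ge\cJ^\star$ everywhere. Insert this bound in \eqref{eq:step},
sum the geometric series, and use $|\cdot|^2\le2|\cdot|_G^2$ to get (b).
\end{proof}

The gap between $\Jl$ and $\cJ^\star$ is of second order in the spread of
the optimal covariances.

\begin{corollary}\label{cor:disp}
Suppose that, for some $G_0\succ0$, $\theta\ge0$, and all $s$,
\[
(1-\theta)G_0\preceq\Sigma_s^\star\preceq(1+\theta)G_0,\qquad
\Sigma_s^\star\preceq\kappa\Sigma_0,\qquad\kappa\theta^2<1 .
\]
Then $\Jl\le\cJ^\star/(1-\kappa\theta^2)$. If
$\nu_{\min}\ell>\cJ^\star/(1-\kappa\theta^2)$ and $\eta$ is as in
Theorem~\ref{thm:lmi}, then from every start
\[
|\bK^{(t)}-\bK^\star|^2\le2C_0(1-\eta\mu)^t+r_\theta^2,\qquad
r_\theta^2=\frac{2\kappa\theta^2\cJ^\star}{\mu(1-\kappa\theta^2)} .
\]
\end{corollary}
\begin{proof}
Note that $\kappa\ge1$, so $\theta<1$. Write
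$\Sigma_s^\star=G_0^{1/2}(I+\Theta_s)G_0^{1/2}$ with
$\|\Theta_s\|_2\le\theta$. Then
\[
\tilde\Sigma_s:=G_0(2G_0-\Sigma_s^\star)^{-1}G_0
=G_0^{1/2}(I-\Theta_s)^{-1}G_0^{1/2}\preceq\Sigma_s^\star/(1-\theta^2).
\]
With $A_s^\star$ the optimal closed loop and
$\lambda=(1-\theta^2)/(1-\kappa\theta^2)$, it follows that
\[
\Sigma_s^\star-A_s^\star\tilde\Sigma_sA_s^{\star\top}
\succeq\frac{\Sigma_0-\theta^2\Sigma_s^\star}{1-\theta^2}
\succeq\frac{\Sigma_0}{\lambda}.
\]
Thus $G=\lambda G_0$ and $X_s=\lambda\Sigma_s^\star$ certify $\bK^\star$,
with value at most $\cJ^\star/(1-\kappa\theta^2)$. Apply
Theorem~\ref{thm:lmi}(b).
\end{proof}

For $\theta=0$ this is global linear convergence to $\bK^\star$, with no
condition on $\tau$. For $\theta>0$, suppose that the hypothesis
of~\cite{sbm} holds on $\mathcal{G}_c$ and that $\mathcal{G}_c$ contains
a ball about $\bK^\star$ of radius larger than $r_\theta$. The iterates
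then enter $\mathcal{G}_c$ in a number of steps logarithmic in $C_0$, and
gradient descent finishes by \cite[Thm.~2]{sbm}.

We now turn to exact convergence under a hypothesis that does not mention
$\bK^\star$. Call vertices $i,j$ adjacent if $w_{is}w_{js}>0$ for some
$s$, and let $d(i,j)\in[0,\infty]$ be the graph distance. Set
$\alpha=\sqrt\beta/(16\ell L)$ and fix a number
\begin{equation}\label{eq:V}
V\ge\max_j\sum_i\frac{\pi_i}{\pi_j}(1+\alpha)^{-d(i,j)} .
\end{equation}

\begin{assumption}\label{ass:ric}
There are symmetric matrices $X_s$ and a schedule $\bK^\circ$ such that
\begin{itemize}
\item[(i)] $X_s\succeq\hat A_sX_s\hat A_s^\top+\Sigma_0$ and
$\tr(C(\hat K_s)X_s)\le\ell/2$ for all $s$;
\item[(ii)] $\|X_s-X_{s'}\|_2\le\sqrt\beta/(16L)$ whenever
$w_{is}w_{is'}>0$ for some $i$;
\item[(iii)] $\delta:=\max_s\|\bK^\circ(s)-\hat K_s\|\le\sqrt\beta/(28VL^5)$.
\end{itemize}
\end{assumption}

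Once the Riccati gains are known, checking the assumption for a given
$\ell$ is a convex feasibility problem. Only plants that share a vertex
are compared in (ii). If the Riccati closed loops have a common Lyapunov
matrix, then (i) and (ii) hold for all large $\ell$, whatever the
weighting functions. Condition (i) implies $X_s\succeq\hat\Sigma_s$, and
hence $I\preceq X_s\preceq\ell I$ and $\hat J_s\le\ell/2$.

\begin{lemma}\label{lem:mono}
Under (i), every gain $K$ satisfies
\[
\|E_s^\ell(K)\|\le L\|K-\hat K_s\|,\qquad
2\langle E_s^\ell(K),(K-\hat K_s)X_s\rangle\ge\|K-\hat K_s\|^2 .
\]
\end{lemma}
\begin{proof}
The first bound follows from $E^\ell(\hat K)=0$ and
Lemma~\ref{lem:lip}. Put $W=X-\hat AX\hat A^\top\succeq\Sigma_0$.
Lemma~\ref{lem:star} with $G=X$, together with \eqref{eq:sub}, gives
\[
2\langle E^\ell(K),(K-\hat K)X\rangle
\ge\tr(P^\ell W)-\tr(C(\hat K)X)+\|K-\hat K\|^2 .
\]
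If $J(K)\le\ell$, then \eqref{eq:growth} gives
$\tr(P^\ell W)\ge\tr(\hat PW)=\tr(C(\hat K)X)$. Otherwise
$\tr(P^\ell W)\ge\ell\ge\tr(C(\hat K)X)$.
\end{proof}

The second algorithm takes $T$ plain steps along $\cN$ and then switches
to gradient descent:
\begin{equation}\label{eq:two}
K_i^{(t+1)}=
\begin{cases}
K_i^{(t)}-\eta\,\cN_i(\bK^{(t)}),&t<T,\\[2pt]
K_i^{(t)}-\dfrac{\eta}{2\pi_i}\nabla_{K_i}\cJ(\bK^{(t)}),&t\ge T .
\end{cases}
\end{equation}

\begin{theorem}\label{thm:exact}
Let Assumption~\ref{ass:ric} hold. Then $\cJ$ has a unique global
minimizer $\bK^\star$. Let $\bK^{(0)}$ be arbitrary, let
$0<\eta\le1/(16\ell L^2)$, put $r_1=1/(16h^2L^2)$, and take any
\[
T\ge\frac{128\,\ell}{\eta\beta}
\log\Big(1+\frac{4\ell V}{r_1}\,|\bK^{(0)}-\bK^\circ|_\infty\Big).
\]
For all $t\ge T$, the iterates \eqref{eq:two} are feasible and
\begin{equation}\label{eq:exact}
|\bK^{(t)}-\bK^\star|\le r_1\Big(1-\frac{\eta\beta}{2}\Big)^{t-T},\qquad
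\cJ(\bK^{(t)})-\cJ^\star\le Lr_1^2\Big(1-\frac{\eta\beta}{2}\Big)^{2(t-T)} .
\end{equation}
If $\delta=0$, the first phase alone converges linearly to $\bK^\star$.
\end{theorem}
\begin{proof}
We use two lemmas from Appendix~\ref{app:proofs}. Put
$\bD^{(t)}=\bK^{(t)}-\bK^\circ$, $q=1-\eta\beta/(64\ell)$, and
$b=448V\ell^3L^2\delta^2/\beta$. By (iii), $\ell\le h$, and
$L^4=2401h^{10}$,
\[
16\ell Vb\le\frac{7168\,\ell^4}{784\,L^8}\le\frac1{256h^4L^4}=r_1^2 .
\]
In particular $\delta\le r_1/2$.

In the first phase, Lemma~\ref{lem:mono} shows that Lemma~\ref{lem:max}
applies with $f_s=E_s^\ell$. It gives
\[
|\bD^{(t)}|_\infty^2\le\ell Vq^t|\bD^{(0)}|_\infty^2+b .
\]
If $\delta=0$, then $b=0$ and $\bK^\circ$ is optimal for every plant,
which proves the last claim. In general, the choice of $T$ gives
$|\bD^{(T)}|_\infty^2\le r_1^2/(8\ell V)$.

For the second phase, consider the compact convex set
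\[
\mathcal{C}=\{\bK:\|\bK(s)-\hat K_s\|\le r_1\text{ for all }s\}.
\]
It contains every $\bK$ with $|\bK-\bK^\circ|_\infty\le r_1/2$, and so
contains $\bK^{(T)}$. On $\mathcal{C}$, Lemma~\ref{lem:local} shows that
$f_s=\frac12\nabla J_s$ satisfies the hypotheses of Lemma~\ref{lem:max}
with the matrices $X_s$ replaced by $I$. So if
$\bK^{(T)},\dots,\bK^{(t-1)}$ lie in $\mathcal{C}$, then
\[
|\bD^{(t)}|_\infty^2\le\ell V|\bD^{(T)}|_\infty^2+b\le r_1^2/4 .
\]
By induction, all later iterates lie in $\mathcal{C}$, within $r_1/2$ of
$\bK^\circ$.

By Lemma~\ref{lem:local} and \eqref{eq:frame}, the Hessian of $\cJ$ on
$\mathcal{C}$, taken in the norm $|\cdot|$, has spectrum in $[\beta,2L]$.
The gradient step therefore contracts distances between points of
$\mathcal{C}$ by the factor $1-\eta\beta/2$. Hence the iterates converge
to a stationary point $\bK^\star\in\mathcal{C}$, with
$|\bK^{(T)}-\bK^\star|\le r_1$. The contraction and the upper Hessian
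bound give \eqref{eq:exact}, with $\cJ^\star=\cJ(\bK^\star)$.

It remains to prove global optimality. Let $\bK'\ne\bK^\star$. Apply
\eqref{eq:support} at $\bK^\star(s)$ with $K'=\bK'(s)$, and sum with
weights $\nu_s$. By \eqref{eq:frame}, at least one of these inequalities
is strict. The linear terms sum to zero by stationarity, so
$\cJ(\bK')>\cJ(\bK^\star)$.
\end{proof}

\section{Examples}\label{sec:examples}
We first show that Assumption~\ref{ass:ric} can always be met by refining
the schedule. Let $(A(\rho),B(\rho))$ be continuous on $[0,1]^p$ and
stabilizable at each $\rho$. Split the cube into $M^p$ equal cells, and
take the $N=(M+1)^p$ multilinear hat functions as weights. Split each
cell into $k^p$ equal subcells, with $k\ge2$. Their midpoints form the
design grid, with uniform $\nu_s$.

\begin{corollary}\label{cor:fine}
There is $M_0$ such that, for all $M\ge M_0$ and $k\ge2$,
Assumption~\ref{ass:ric} holds with $\ell,L,\beta,V$ independent of $M$
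and $k$. From any start, \eqref{eq:two} reaches cost $\cJ^\star+\epsilon$
in
\[
O\big(\log(2+|\bK^{(0)}|_\infty)+\log(1/\epsilon)\big)
\]
iterations, with a constant independent of $N$ and $S$.
\end{corollary}
\begin{proof}
The derivative of the Riccati equation at its stabilizing solution is an
invertible Lyapunov operator. By the implicit function theorem,
$\hat K(\rho)$ and $\hat\Sigma(\rho)$ are continuous, and hence uniformly
continuous on the cube. Take $\ell=2\max_\rho\hat J(\rho)$, and let $a$
in \eqref{eq:constants} be the maximum over the cube; all our estimates
use $a$ only as an upper bound. Take $X_s=\hat\Sigma(\rho_s)$, and let
$K_i^\circ$ be the Riccati gain at node $i$. Then (i) holds.

On a one-dimensional cell with end values $c,c'$, the mean square of the
interpolant over the $k$ midpoints is
\[
\tfrac14(c+c')^2+\tfrac1{12}(1-k^{-2})(c-c')^2
\ge\tfrac14\cdot\tfrac12(c^2+c'^2).
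\]
Summing over cells and taking Kronecker products shows that
$\beta=4^{-p}$ is admissible. Also $\pi_i/\pi_j\le2^p$, and $d(i,j)$ is
the $\ell^\infty$ distance between node indices. So we may take
$V=2^p\sum_{z\in\mathbb{Z}^p}(1+\alpha)^{-\|z\|_\infty}$. The right sides
of (ii) and (iii) are now fixed, while the left sides tend to zero as
$M\to\infty$, uniformly in $k$. Apply Theorem~\ref{thm:exact} with
$\eta=1/(16\ell L^2)$.
\end{proof}

No common Lyapunov matrix is needed here, and the plants may differ
arbitrarily across the envelope. The initial vertex gains may also
oscillate arbitrarily from node to node.

The second example shows that the first phase cannot be omitted. Take
$N=1$, $\nu_s=1/3$, $Q=\Sigma_0=I_3$, and $R=1$. Let
$\bar K=[2.7\ \ 2.43\ \ 0.729]$, and let $v_2,v_3$ be an orthonormal
basis of its kernel. The three plants are
\begin{equation}\label{eq:example}
A_1=\begin{bmatrix}0&0&0\\1&0&0\\0&1&0\end{bmatrix},\quad
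B_1=\begin{bmatrix}1\\0\\0\end{bmatrix},\qquad
A_s=0,\quad B_s=100\,v_s\quad(s=2,3).
\end{equation}

\begin{proposition}\label{prop:trap}
The family \eqref{eq:example} satisfies Assumption~\ref{ass:ric} with
$\ell=12$ and $\delta=0$. Its feasible set is disconnected, and $\cJ$ has
a strictly suboptimal local minimizer.
\end{proposition}

The verification is in Appendix~\ref{app:trap}. Gradient descent started
at that local minimizer never moves, and no set $\mathcal{G}_c$ contains
it. The iteration along $\cN$ converges linearly to $\bK^\star$ from this
point, as from every other.

\section{Conclusion}
The star-convexity found in~\cite{sbm} can be used without knowing the
minimizer. Averaged natural gradients with clipped values satisfy a star
inequality on the whole parameter space, in a norm that the algorithm
does not need to know. This gives linear convergence from every start: to
the dilated LMI bound in general, and to the exact minimizer under a
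condition on the Riccati solutions.

The results have limits. They concern a modified iteration with exact
policy evaluation, whose early iterates need not be stabilizing.
Theorem~\ref{thm:lmi} guarantees $\Jl$, which can exceed $\cJ^\star$, and
it covers only symmetric slacks. The thresholds in
Assumption~\ref{ass:ric} are explicit but conservative, and we do not
claim that the ratio condition of~\cite{sbm} implies them. Sharp
thresholds and the case of a nonsymmetric slack remain open.

\appendix
\section{Technical Proofs}\label{app:proofs}

\subsection{The Lipschitz Constant}\label{app:lip}
\begin{proof}[Proof of Lemma~\ref{lem:lip}]
By the implicit function theorem, $\gamma_\ell(K)$ is smooth. So $E^\ell$
is locally Lipschitz. Along a line, its derivative is almost everywhere
that of one of two smooth branches, on which either $\gamma=1$ or
$\tr(P\Sigma_0)=\ell$. It suffices to bound the derivative in a direction
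$\dot K$ with $\|\dot K\|=1$.

Write $P=P^\ell$, $E=E^\ell$, $H=R+B^\top PB$, and
$\mathcal{T}(Y)=\sum_{t\ge0}\gamma^t(A_K^t)^\top YA_K^t$. Then
$P=\mathcal{T}(\gamma C(K))$, $\tr P\le\ell$, and $H\preceq hI$. Since
$A_K^\top A_K\preceq a^2(I+K^\top K)\preceq a^2C(K)$, we have
\[
\mathcal{T}(I)=I+\mathcal{T}(\gamma A_K^\top A_K)\preceq I+a^2P,\qquad
\gamma\|A_K\|^2\le a^2\tr P\le h .
\]
Completing the square gives
$\mathcal{B}_K(P)-E^\top H^{-1}E=\mathcal{B}_{K-H^{-1}E}(P)\succeq0$.
Hence $\gamma E^\top H^{-1}E\preceq P$, and $\gamma\|E\|_2^2\le h\ell$.

With $\gamma$ held fixed, the derivative of $P$ is
$\dot P_0=\gamma\mathcal{T}(\dot K^\top E+E^\top\dot K)$. Put
$\xi=\sqrt{\gamma h\ell}$. Then $\pm\dot P_0\preceq2\xi(I+a^2P)$, so
\[
\|\dot P_0\|_2\le2h\xi,\qquad
|\tr(\dot P_0\Sigma_0)|\le2\xi(\ell+a^2\ell)\le4h\xi .
\]
On the second branch, $\dot P=\dot P_0+\dot\gamma\,\partial_\gamma P$.
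The added term is semidefinite, and its trace against $\Sigma_0$ is
$-\tr(\dot P_0\Sigma_0)$. Its norm is therefore at most $4h\xi$. On both
branches $\|\dot P\|_2\le6h\xi$. Finally,
$\dot E=H\dot K-B^\top\dot PA_K$ gives
\[
\|\dot E\|\le h+6ah\sqrt{h\ell}\,\sqrt\gamma\,\|A_K\|\le h+6h^{5/2}\le L .
\]
The bound on $\cN$ follows from Jensen's inequality and \eqref{eq:frame}.
\end{proof}

\subsection{The Cost Near a Riccati Gain}
\begin{lemma}\label{lem:local}
Fix a plant with $\hat J\le\ell/2$, and let $r=1/(8h^2L)$. On the ball
$\|K-\hat K\|\le r$, we have $J\le\ell$ and
$I\preceq\nabla^2J\preceq2LI$. If $\|K-\hat K\|\le r_1=r/(2L)$, then
\begin{equation}\label{eq:support}
J(K')\ge J(K)+\langle\nabla J(K),K'-K\rangle\qquad\text{for all }K',
\end{equation}
with strict inequality for $K'\ne K$.
\end{lemma}
\begin{proof}
Differentiating the Lyapunov equation twice in a unit direction $\dot K$
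gives
\[
\tfrac12\nabla^2J[\dot K,\dot K]
=\tr(\dot K^\top H\dot K\Sigma)-2\langle B^\top\dot PA_K\Sigma,\dot K\rangle,
\qquad \dot P=\mathcal{T}(\dot K^\top E+E^\top\dot K),
\]
where $\mathcal{T}$ is taken with $\gamma=1$. Consider a point of the
ball at which $J\le\ell$. There $\|E\|\le Lr$ by Lemma~\ref{lem:lip}, and
$\mathcal{T}(I)\preceq P\preceq\ell I$, so $\|\dot P\|_2\le2\ell Lr$.
From $\tr\Sigma\le\ell$ and $A_K\Sigma A_K^\top\preceq\Sigma$ we get
$\|A_K\Sigma\|\le\ell$. The first term above thus lies in $[1,h\ell]$,
and the second has modulus at most $4a\ell^2Lr\le\frac12$. This proves
the Hessian bounds at such points.

The function $\min\{J,\ell\}$ is continuous by \eqref{eq:sub}. If $J$
first reached $\ell$ inside the ball along a ray from $\hat K$, the
Hessian bound would give $\ell\le\hat J+Lr^2<\ell$. So $J<\ell$ on the
whole ball.

For $K'$ in the ball, \eqref{eq:support} follows from strong convexity.
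For $K'$ outside it, put $e'=K'-\hat K$. Convexity on the ball, the bound
$\|\nabla J(K)\|\le2Lr_1=r$, and \eqref{eq:growth} give
\[
J(K)+\langle\nabla J(K),K'-K\rangle\le\hat J+\langle\nabla J(K),e'\rangle
\le\hat J+r\|e'\|<\hat J+\|e'\|^2\le J(K').\qedhere
\]
\end{proof}

\subsection{A Maximum-Norm Estimate}
\begin{lemma}\label{lem:max}
Let $I\preceq X_s\preceq\ell I$ satisfy Assumption~\ref{ass:ric}(ii), let
$\delta=\max_s\|\bK^\circ(s)-\hat K_s\|$, and let
$0<\eta\le1/(16\ell L^2)$. Consider $t$ steps of the form
$K_i^+=K_i-\eta F_i$, where $F_i=\pi_i^{-1}\sum_s\nu_sw_{is}f_s$. Suppose
that at each step, with $e_s=\bK(s)-\hat K_s$,
\[
\|f_s\|\le L\|e_s\|,\qquad2\langle f_s,e_sX_s\rangle\ge\|e_s\|^2
\qquad\text{for all }s .
\]
Then, with $q=1-\eta\beta/(64\ell)$,
\[
|\bK^{(t)}-\bK^\circ|_\infty^2\le
\ell Vq^t|\bK^{(0)}-\bK^\circ|_\infty^2+448V\ell^3L^2\delta^2/\beta .
\]
\end{lemma}
\begin{proof}
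Fix a vertex $j$. Put $\phi_i=(1+\alpha)^{-d(i,j)}$ and
$\psi_s=\min\{\phi_i:w_{is}>0\}$. For each $i$, choose $\bar X_i$ among
the matrices $X_s$ with $w_{is}>0$. Whenever $w_{is}>0$,
\begin{equation}\label{eq:slow}
\psi_s\le\phi_i\le(1+\alpha)\psi_s,\qquad
\|\phi_i\bar X_i-\psi_sX_s\|_2
\le\psi_s\Big(\alpha\ell+\frac{\sqrt\beta}{16L}\Big)
=\psi_s\frac{\sqrt\beta}{8L}.
\end{equation}
We use the positive semidefinite form
$(\bD,\bD')=\sum_i\pi_i\phi_i\langle D_i,D_i'\bar X_i\rangle$. For
$\bD=\bK-\bK^\circ$, set
\[
x^2=\sum_i\pi_i\phi_i\|D_i\|^2,\qquad
y^2=\sum_s\nu_s\psi_s\|e_s\|^2,\qquad
z^2=\delta^2\sum_s\nu_s\psi_s\le\delta^2\pi_jV .
\]
With $g_s=\sum_iw_{is}\|D_i\|$, Jensen's inequality gives
$\sum_s\nu_s\psi_sg_s^2\le x^2$. By \eqref{eq:slow},
\[
\Big\|\sum_iw_{is}\sqrt{\phi_i}\,D_i\Big\|
\le\sqrt{\psi_s}\Big(\|e_s\|+\delta+\frac\alpha2g_s\Big).
\]
Applying \eqref{eq:frame} to the tuple $(\sqrt{\phi_i}D_i)_i$ therefore
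gives $\sqrt\beta x\le y+z+\alpha x/2$. As $\alpha\le\sqrt\beta$,
\begin{equation}\label{eq:xy}
\sqrt\beta\,x\le2(y+z).
\end{equation}

Next, replace $\phi_i\bar X_i$ by $\psi_sX_s$ in $(\mathbf F,\bD)$. Using
\eqref{eq:slow}, the bound $\|\bD(s)-e_s\|\le\delta$, and \eqref{eq:xy},
\begin{align*}
(\mathbf F,\bD)&\ge\sum_s\nu_s\psi_s\langle f_s,\bD(s)X_s\rangle
-\tfrac18\sqrt\beta\,xy\\
&\ge\tfrac12y^2-\ell Lyz-\tfrac14y(y+z)
\ \ge\ \tfrac18y^2-\tfrac{25}8\ell^2L^2z^2 .
\end{align*}
Jensen's inequality also gives
$(\mathbf F,\mathbf F)\le\ell(1+\alpha)L^2y^2\le2\ell L^2y^2$. By the
bound on $\eta$,
\[
(\bD^+,\bD^+)\le(\bD,\bD)-\tfrac\eta8y^2+\tfrac{25}4\eta\ell^2L^2z^2 .
\]
From \eqref{eq:xy}, $y^2\ge\beta x^2/8-z^2\ge\beta(\bD,\bD)/(8\ell)-z^2$.
Hence
\[
(\bD^+,\bD^+)\le q\,(\bD,\bD)+7\eta\ell^2L^2z^2 .
\]
Iterate this inequality, and use
$\pi_j\|D_j\|^2\le(\bD,\bD)\le\ell\pi_jV|\bD|_\infty^2$. Dividing by
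$\pi_j$ and maximizing over $j$ proves the claim.
\end{proof}

\section{Detailed Analysis of the Trap}\label{app:trap}
\begin{proof}[Proof of Proposition~\ref{prop:trap}]
The gain $K=0$ stabilizes all three plants. Its value matrices are
$\operatorname{diag}(3,2,1)$, $I$, and $I$, and all three residuals
vanish. So $\hat K_s=0$ for every $s$. The matrix
$X=\operatorname{diag}(1,2,3)$ satisfies $X-A_sXA_s^\top\succeq I$ and
$\tr X=6$. Thus Assumption~\ref{ass:ric} holds with $X_s=X$, $\ell=12$,
and $\bK^\circ=0$.

A gain $K=[k_1\ k_2\ k_3]$ stabilizes plant $s\in\{2,3\}$ exactly when
$|Kv_s|<1/100$. On plant $1$ its characteristic polynomial is
$z^3+k_1z^2+k_2z+k_3$, and the Jury test requires
\[
g(K):=k_2-k_1k_3+k_3^2-1<0 .
\]
The gain $\bar K$ is feasible, because its polynomial is $(z+0.9)^3$ and
$\bar Kv_s=0$.

Consider the plane through $0.8\bar K$ orthogonal to $\bar K$. A feasible
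point on it would have the form $0.8\bar K+D$ with
$\|D\|<\sqrt2/100<0.0142$. At $0.8\bar K=[2.16\ \ 1.944\ \ 0.5832]$ we
have $g>0.0244$ and $\|\nabla g\|<1.53$. The quadratic part of $g$ is at
least $-\|D\|^2/4$. Therefore
\[
g(0.8\bar K+D)>0.0244-0.0218-0.0001>0,
\]
and the plane contains no feasible point. It separates $\bar K$ from $0$.

The cost tends to infinity at the boundary of the feasible set and along
unbounded sequences~\cite[Prop.~1]{sbm}. So the component containing
$\bar K$ contains a local minimizer. That point is nonzero, and hence
strictly suboptimal by \eqref{eq:growth}.
\end{proof}

\end{document}
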